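# Ergodicity breaking, with and without criticality, in relativistic and other concave Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of networks that store $P\sim\alpha N$ random binary patterns, with a cost given by an increasing concave function $F$ of the sum of the squared Mattis magnetizations. The size $N$ is sent to infinity before time, and replica symmetry is never assumed. For every such $F$ we prove that equilibrium correlations decay if and only if $\beta\le\beta_c$, where $\beta_c$ is the critical surface predicted by Agliari, Alemanno, Barra and Fachechi. For the relativistic network, at every load, the same surface governs all initial conditions. For $\beta\le\beta_c$ each of them relaxes, in relative entropy per neuron, within a number of sweeps independent of $N$. Just above $\beta_c$, the largest persistent overlap is of order $\beta-\beta_c$. These two conclusions hold for every concave $F$ when $\alpha\le1/100$, but not in general. At large load, strongly curved costs such as $F(X)=1-e^{-X}$ have traps of exponential lifetime deep inside the paramagnetic phase.

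## 1 Introduction

An associative network is useful because its dynamics remembers where it started. The first boundary in its phase diagram is therefore the one beyond which noise erases every initial condition. For the Hopfield model at load $\alpha$ and inverse noise $\beta$, Amit, Gutfreund and Sompolinsky [1] placed it at $\beta(1+\sqrt\alpha)=1$. The equilibrium theory of that model is now rigorous, first in the paramagnetic phase [2] and recently at all temperatures [3, 4, 5].

Less is known when many-body interactions are present. The relativistic network was introduced and solved at low storage in [6, 7]. Agliari, Alemanno, Barra and Fachechi [8] treated it at high storage under a replica-symmetric assumption, together with all costs $-\frac N2F(X)$, where $X=\sum_\mu m_\mu^2$. They observed that such models need not lose ergodicity through a critical transition. From a fluctuation analysis they concluded that the relativistic one does, and they proposed the general surface
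$$\beta_c=\frac1{(1+\sqrt\alpha)\,F'(\alpha+\sqrt\alpha)} .$$

A fluctuation analysis sees only the neighbourhood of equilibrium, and for these models that is a real restriction. A network at level $X$ moves like a pairwise one at inverse noise $\beta F'(X)$. When $F$ is concave, configurations with small $X$ thus feel a colder bath than typical ones. They may freeze even though the equilibrium state is paramagnetic. No result on the pairwise model in its own ergodic region can exclude this.

We prove the following for binary patterns and increasing concave $F$, with $N\to\infty$ taken before $t\to\infty$.

- Equilibrium correlations decay exactly when $\beta\le\beta_c$ (Theorem 3).
- For the relativistic network at any load, and for any concave $F$ when $\alpha\le1/100$, every initial condition is forgotten when $\beta\le\beta_c$. Memory then sets in continuously and linearly in $\beta-\beta_c$ (Theorem 2 and Corollary 2).
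- At sufficiently large load, strongly curved $F$ trap the dynamics for a time $e^N$ at values of $\beta$ far below $\beta_c$ (Theorem 4).

We know of no earlier rigorous work on the relaxation of these non-pairwise networks at positive load. For the pairwise model, the spectral criterion of [9] covers only part of the paramagnetic phase. The closest results concern the Gaussian Sherrington–Kirkpatrick (SK) model, where a spectral gap [10] and efficient sampling [11] are known up to criticality.

Several ingredients are borrowed. We owe to [10] the plan of producing a Thouless–Anderson–Palmer (TAP) solution from the sampled configuration and then excluding unwanted solutions by a first moment. We also use locally stationary laws [12], Bolthausen's iteration [13], Chatterjee's Stein equation [14], the counting of TAP solutions [15, 16], and the separation of condensed patterns as in [4]. Gapped local optima of the SK model were constructed in [17, 18] and used for slow mixing at low temperature in [19]. Here we need them at paramagnetic energies, and we give a short proof of their existence.

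Section 2 introduces the model. Section 3 derives TAP equations for almost stationary laws, and Section 4 classifies their solutions. Section 5 establishes the critical surface, and Section 6 constructs the traps. Section 7 concludes, and Appendix A proves two random-matrix estimates.

## 2 The network and its dynamics

**Definition 1.** Let $P/N\to\alpha>0$, and let $\xi_i^\mu$ ($i\le N$, $\mu\le P$) be independent symmetric signs. Let $F\in C^2([0,\infty))$ satisfy $F'>0$ and $F''\le0$. For $\sigma\in\{\pm1\}^N$ set
$$m_\mu(\sigma)=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad X(\sigma)=\sum_\mu m_\mu(\sigma)^2,\qquad H_N=-\frac N2F(X).\tag{2.1}$$
The Gibbs measure at inverse noise $\beta>0$ is $\omega=e^{-\beta H_N}/Z_N$. The classical network has $F(X)=X$, and the relativistic one has $F(X)=\frac2\lambda\sqrt{1+\lambda X}$ with $\lambda>0$.

We write $a=\sqrt\alpha$ and $A=(\xi_i^\mu/\sqrt N)\in\mathbb R^{P\times N}$, so that $X=|A\sigma|^2/N$. Here $|\cdot|$ is the Euclidean norm, while $\|\cdot\|$ is the operator norm. Scalar functions act on vectors coordinatewise. The letter $\mathsf g$ denotes a standard Gaussian, and $\phi_r$ the centred Gaussian density of variance $r$.

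An event is *overwhelming* if its probability is at least $1-e^{-cN}$ for large $N$. By [20] and convex concentration [21], the event $\|A\|\le1+a+\varepsilon$ is overwhelming. On it, with $\sigma^i$ denoting $\sigma$ flipped at site $i$,
$$\sum_i|X(\sigma^i)-X(\sigma)|^2\le C/N.\tag{2.2}$$
Unless a probability over the patterns is mentioned, statements hold for almost every sequence of patterns. We pass to subsequences of $N$ without comment.

**Definition 2.** In the Glauber dynamics, neuron $i$ flips at rate $c_i(\sigma)=\omega(\sigma^i)/(\omega(\sigma)+\omega(\sigma^i))$. Thus one unit of time is one sweep. Let $\nu_t^\sigma$ be the law at time $t$ when starting from $\sigma$. The mean overlap of two independent runs from $\sigma$ is $Q_N(t,\sigma)=|\mathbb E_\sigma\sigma(t)|^2/N$. We set
$$C_N(t)=\sum_\sigma\omega(\sigma)Q_N(t,\sigma),\qquad q_{\max}=\limsup_{T\to\infty}\limsup_{N\to\infty}\max_\sigma\frac1T\int_0^TQ_N(t,\sigma)\,dt.$$

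By reversibility, $C_N(t)$ is the equilibrium autocorrelation at time $2t$. It is nonincreasing in $t$.

**Definition 3.** Put $X_c=\alpha+a$ and $\beta_c=1/((1+a)F'(X_c))$. For $\beta\le\beta_c$, the *paramagnetic solution* $(b_*,X_*)$ is defined by
$$b_*=\beta F'(X_*),\qquad X_*=\frac\alpha{1-b_*}.\tag{2.3}$$

The function $1-\alpha/X-\beta F'(X)$ is strictly increasing, negative at $\alpha$ and nonnegative at $X_c$. Hence the solution exists, is unique, and has $b_*\le1/(1+a)$.

**Definition 4.** The violation of detailed balance by a law $\nu$ is
$$d(\nu)=\frac1N\sum_{i,\sigma}\big|\nu(\sigma)c_i(\sigma)-\nu(\sigma^i)c_i(\sigma^i)\big|.$$
A sequence $\nu_N$, which may depend on the patterns, is *almost stationary* if $d(\nu_N)\to0$. It is a *state of energy $X$* if, in addition, $X(\sigma)\to X$ in probability.

**Lemma 1.** For all large $N$ and every $\sigma$, we have $\int_0^\infty d(\nu_t^\sigma)^2\,dt\le C$.

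*Proof.* Write $p=\nu_t(\sigma)c_i(\sigma)$ and $p'=\nu_t(\sigma^i)c_i(\sigma^i)$. By Cauchy–Schwarz, the relative entropy satisfies
$$-\frac d{dt}\mathrm{KL}(\nu_t|\omega)=\frac12\sum(p-p')\log\frac p{p'}\ge\sum\frac{(p-p')^2}{p+p'}\ge\frac N2d(\nu_t)^2.$$
Its initial value is at most $CN$. ∎

**Lemma 2.** Let $\nu_N$ be almost stationary and let $\varphi_N$ be uniformly bounded functions. Along a subsequence there is a state $\nu'_N$ with $\lim\nu'_N(\varphi_N)\ge\limsup\nu_N(\varphi_N)$.

*Proof.* Cut the range of $X$ into intervals of length $N^{-1/2}$, with a uniform random shift. Let $\nu^j$ be the conditional laws and $p_j$ their weights. By (2.2), the average of $\sum_jp_jd(\nu^j)$ over the shift is at most $d(\nu_N)+CN^{-1/2}$. So for some shift, the intervals with $d(\nu^j)=o(1)$ carry mass $1-o(1)$. Among these, choose the one that maximizes $\nu^j(\varphi_N)$. ∎

## 3 From almost stationary laws to the TAP equations

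Fix $b>0$ and put $B=\sqrt bA$. Let $\mathbb B=\begin{pmatrix}0&B^T\\B&0\end{pmatrix}$ act on $\mathbb R^N\oplus\mathbb R^P$. Smaller matrices are regarded as blocks and extended by zero.

**Definition 5.** For a diagonal matrix $D$, let $\mathsf c(D)$ be the diagonal matrix equal to $\frac bN\sum_\mu D_{\mu\mu}$ on $\mathbb R^N$ and to $\frac bN\sum_iD_{ii}$ on $\mathbb R^P$. A *chain of length $0$* is a diagonal matrix $D$, and we set $\ell D=\mathbb BD$. A *chain of length $k+1$* is an expression $D\,\ell W$, with $D$ diagonal and $W$ a chain of length $k$. For it we set
$$\ell(D\,\ell W)=\mathbb B\,D\,\ell W-\mathsf c(D)\,W.\tag{3.1}$$
We extend $\ell$ linearly to formal sums of chains.

**Lemma 3.** Let $k\ge1$ and $\varepsilon>0$. With overwhelming probability, $|\operatorname{tr}W|\le\varepsilon N$ for all chains $W$ of length $k$ whose diagonal factors have norm at most $1$.

The proof is in Appendix A. By scaling, the lemma covers all $b$ at once. By (3.1), multiplication by $\mathbb B$ changes lengths by $\pm1$. Hence, uniformly over bounded diagonal factors,
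$$\operatorname{tr}(W'^TW)=o(N)\quad\text{for chains }W,W'\text{ of different lengths.}\tag{3.2}$$

We next express stationarity through a Gaussian hidden layer $z$. The side vectors $y,y'$ and the parameter $\kappa$ below are needed only in Proposition 3.

**Definition 6.** Let $z,y,y'\in\mathbb R^P$ and $\zeta\in[-1,1]^N$. A *regular field* is built from these and the constant vectors by finitely many operations, chosen independently of $N$. The operations are linear combination, multiplication by $B$ or $B^T$, and coordinatewise application of a function in $C_b^\infty$ of one or several variables. Derivatives are taken in $z$ only. For $\kappa\ge0$ put
$$x=B^Tz,\qquad S=(1+\kappa)z-y-B\tanh x,\qquad\mathcal SV=\langle S,V\rangle-\operatorname{div}V.$$
A sequence $(z,y,y',\zeta)$ of norm $O(\sqrt N)$ is *balanced* if $\mathcal SV=o(N)$ for every regular field $V$ with values in $\mathbb R^P$.

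**Lemma 4.** Let $\nu_N$ be a state of energy $X$, and let $b=\beta F'(X)$. Draw $\sigma\sim\nu_N$, and set $z=B\sigma+g$ and $y=\kappa z+\sqrt\kappa g'$, with $g,g'$ independent standard Gaussian vectors. Let $y'$ be a function of $y$ with $|y'|\le C\sqrt N$, and let $\zeta$ be fixed. Then
$$\sum_i\mathbb E\big|\mathbb E[\sigma_i\mid z,\sigma_{-i}]-\tanh x_i\big|=o(N).\tag{3.3}$$
Moreover, any events whose probability is bounded below contain, along a subsequence, outcomes with the following properties:

- the sequence $(z,y,y',\zeta)$ is balanced;
- $|z|^2/N\to\alpha+bX$;
- $\langle\sigma-\tanh x,G\rangle=o(N)$ for every regular field $G$ with bounded coordinates.

*Proof.* By (2.2) and the convergence of $\beta F'(X(\sigma))$ to $b$, the sequence $\nu_N$ is also almost stationary for the classical network at inverse noise $b$. This means $\sum_i\|\nu_N-\nu^{(i)}\|_1=o(N)$, where $\nu^{(i)}$ is $\nu_N$ after one classical update of $\sigma_i$. Under $\nu^{(i)}$ we have $\mathbb E[\sigma_i\mid z,\sigma_{-i}]=\tanh x_i$ exactly. This gives (3.3). Expanding the square then gives $\mathbb E\langle\sigma-\tanh x,G\rangle^2=o(N^2)$.

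For any smooth field $V(z,y)$ of polynomial growth, Gaussian integration by parts and (3.3) give
$$|\mathbb E\,\mathcal SV|=\big|\mathbb E\langle B(\mathbb E[\sigma|z]-\tanh x),V\rangle\big|\le o(\sqrt N)\,(\mathbb E|V|^2)^{1/2}.$$
Now let $V$ be regular. Its Jacobian is a finite sum of products of $B$, $B^T$ and diagonal matrices whose diagonals are bounded regular fields. Therefore $|\nabla\mathcal SV|\le C(\sqrt N+|z|+|y|)$. Apply the last display to $\chi V$, with $\chi=\tanh(\mathcal SV/N)$. Since $\mathbb E|\langle\nabla\chi,V\rangle|=O(1)$, we get $\mathbb E[\chi\,\mathcal SV]=o(N)$. So $\mathcal SV/N\to0$ in probability.

A diagonal argument selects outcomes that work for countably many fields, and this suffices. Indeed, approximate the coefficients of a field by rationals. Approximate its functions in $C^1_{\rm loc}$, with uniform $C^1$ bounds, from a fixed countable family. On balls of radius $C\sqrt N$, this changes the field in Euclidean norm, and its Jacobian in Frobenius norm, by an arbitrarily small multiple of $\sqrt N$. ∎

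Along a balanced sequence we run an iteration started at the point itself. Set $h^0=x$, $n^{-1}=z$, and
$$\begin{gathered}m^k=\tanh h^k,\qquad s_k=1-\lim\frac{|m^k|^2}N,\qquad v_k=\frac1{1+\kappa-bs_k},\qquad\tau_k=\alpha bv_k,\\ n^k=v_k\,(y+Bm^k-bs_kn^{k-1}),\qquad h^{k+1}=B^Tn^k-\tau_km^k.\end{gathered}\tag{3.4}$$
Let $\varrho_k$ be the limiting empirical law of the coordinates of $h^k$. Let
$$\Pi_\tau(h,dx)=e^{-\tau/2}\frac{\cosh x}{\cosh h}\,\phi_\tau(x-h)\,dx$$
be the transition kernel of the diffusion $dY=\tanh Y\,dt+dW$. It is injective on probability measures, as one sees by dividing by $\cosh x$ and taking Fourier transforms.

**Proposition 1.** Along a balanced sequence, the iteration is well defined and $0<v_k\le\lim|z|^2/P$. Moreover $\varrho_0=\varrho_{k+1}\Pi_{\tau_k}$, and for $l\ge k$, up to errors $o(N)$,
$$\begin{gathered}\langle\tanh x-m^k,m^l\rangle=\langle\tanh x-m^k,\zeta\rangle=0,\\ \langle z-n^k,n^l\rangle=\langle z-n^k,y'\rangle=0,\qquad\langle z-n^k,z\rangle=v_kP.\end{gathered}\tag{3.5}$$

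*Proof.* Matrix identities below hold up to $o(1)$ in operator norm. Write $\tilde n^k=y+Bm^k-bs_kn^{k-1}$. Comparing (3.4) with (3.1) gives $\nabla h^k=\ell\nabla n^{k-1}$ and $\nabla\tilde n^k=\ell\nabla m^k$. So $\nabla h^k$ and $\nabla m^k$ are chains of length $2k+1$, and $\nabla\tilde n^k$ is a chain of length $2k+2$.

Say that $U$ *has kernel* $M$ if $\langle U,G\rangle=\operatorname{tr}(M^T\nabla G)+o(N)$ for all regular $G$. Then $S$ has kernel $I$. If $U$ has kernel $M$, then $\mathbb BU$ has kernel $\mathbb BM$.

We prove by induction that $\tanh x-m^k$ has kernel $M_k$ and that $z-n^k$ has kernel $L_k$, where $M_0=L_{-1}=0$ and
$$L_k=v_k(I+\ell M_k),\qquad M_{k+1}=D_k\,\ell L_k.$$
Here $D_k$ is a bounded diagonal matrix on $\mathbb R^N$ with $\operatorname{tr}D_k/N\to s_{k+1}$. The chains in $M_k$ have length at most $2k-1$, and those in $L_k$ have length at most $2k$. Thus (3.5) will follow from (3.2).

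*Hidden layer.* Let $c=1+\kappa-bs_k$. The vector
$$R=cz-\tilde n^k=S+B(\tanh x-m^k)-bs_k(z-n^{k-1})$$
has kernel $I+BM_k-bs_kL_{k-1}=I+\ell M_k$. By (3.2), $\langle R,z\rangle=P+o(N)$ and $\langle R,\tilde n^k\rangle=o(N)$. Hence $|R|^2=cP+o(N)$, and Cauchy–Schwarz gives $c\ge\lim P/|z|^2$. Dividing by $c$ shows that $z-n^k$ has kernel $L_k$.

*Visible layer.* Write $h=h^{k+1}$ and $\tau=\tau_k$. The vector
$$U=x-h-\tau\tanh x=B^T(z-n^k)-\tau(\tanh x-m^k)$$
has kernel $B^TL_k-\tau M_k=\ell L_k$. This kernel is $v_kB^T$ plus chains of length between $3$ and $2k+1$.

Test $U$ against the coordinatewise product $\varphi(x,h)G$, where $\varphi\in C_b^\infty$ and $G$ is regular with bounded coordinates. By (3.2), the term containing $\nabla h$ is negligible, and the term containing $\nabla x$ sees only $v_kB^T$. Therefore
$$\langle\varphi U-\tau\partial_x\varphi,G\rangle=\operatorname{tr}\big((\operatorname{diag}(\varphi)\,\ell L_k)^T\nabla G\big)+o(N).\tag{3.6}$$
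Take $G$ constant. The limiting empirical law of $(x,h)$ then satisfies $\mathbb E[(x-h-\tau\tanh x)\varphi-\tau\partial_x\varphi]=0$ for all $\varphi\in C_c^\infty$. This says that the law of $x$ given $h$ is $\Pi_\tau(h,\cdot)$.

Next choose
$$\varphi(x,h)=\frac1{\cosh x\cosh h}\int_0^1\cosh(u(x-h))\,e^{\tau(1-u^2)/2}\,du,$$
which lies in $C_b^\infty$. Its product with the density of $\Pi_\tau(h,\cdot)$ equals $\frac{\operatorname{sech}^2h}{2\tau}\int_{-\tau}^\tau\phi_\tau(x-h-u)\,du$. Differentiating this identity in $x$ gives $\varphi U-\tau\partial_x\varphi=\tanh x-\tanh h$. Integrating it in $x$ gives $\mathbb E\varphi=s_{k+1}$.

So (3.6) is the claim for $M_{k+1}$, with $D_k=\operatorname{diag}(\varphi)$, when $G$ has bounded coordinates. For general $G$, apply it to $L\tanh(G/L)$. This changes both sides by $O(N/L)$, and we let $L\to\infty$. ∎

By (3.5), for $l\ge k$,
$$|m^k-m^l|^2/N\to s_l-s_k,\qquad|n^k-n^l|^2/P\to v_l-v_k,\qquad|n^k|^2=|z|^2-v_kP+o(N).\tag{3.7}$$
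Hence $s_k,v_k,\tau_k$ increase to finite positive limits $s,v,\tau$. We put $q=1-s$.

**Definition 7.** A triple $(b,X,q)$ is *admissible* if it arises in this way from a balanced sequence with $\kappa=0$, $y=0$ and $|z|^2/N\to\alpha+bX$. In that case
$$s=1-q,\qquad bs<1,\qquad v=\frac1{1-bs},\qquad\tau=\alpha bv.\tag{3.8}$$

**Corollary 1.** Let $(b,X,q)$ be admissible. Then $\tau s\le a$. Moreover there are vectors $h$ of norm $O(\sqrt N)$ such that, with $m=\tanh h$ and $\mathcal E=\lim\langle h,m\rangle/N\ge q$,
$$|h+\tau m-B^TBm|=o(\sqrt N),\qquad|m|^2/N\to q,\tag{3.9}$$
$$X=\lim\frac{|Am|^2}N+\alpha sv=\frac{\mathcal E+\tau}b=\alpha+\frac{\mathcal E}b+\tau s.\tag{3.10}$$

*Proof.* Take $h=h^k$, with $k\to\infty$ slowly. By (3.4) and (3.7), we get $|n^k-Bm|=o(\sqrt N)$ and (3.9). The last relation in (3.7) gives the first equality in (3.10). The scalar product of (3.9) with $m$ gives the others.

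Set $\tau_{-1}=0$. Injectivity gives $\varrho_k=\varrho_{k+1}\Pi_{\tau_k-\tau_{k-1}}$. Since $d\tanh Y=\operatorname{sech}^2Y\,dW$, Itô's isometry and Jensen's inequality yield
$$s_{k+1}-s_k\ge s_k^2(\tau_k-\tau_{k-1}).$$
For $k\ge1$ we have $\tau_k-\tau_{k-1}=\tau_k\tau_{k-1}(s_k-s_{k-1})/\alpha$. So the increments of $s_k$ are all positive, and the lower limit of their successive ratios is at least $(\tau s)^2/\alpha$. They are summable, hence $\tau s\le a$. ∎

**Remark 1.** The parameter $q$ bounds the memory of a law. Let $\bar q$ be the supremum of $q$ over admissible triples on the curve $b=\beta F'(X)$. By Lemmas 2 and 4 and (3.5), every almost stationary sequence satisfies, in probability,
$$|\langle\sigma,\zeta\rangle|\le\sqrt{\bar qN}\,|\zeta|+o(N).\tag{3.11}$$
Taking for $\zeta$ the mean of $\sigma$ gives $\limsup|\mathbb E\sigma|^2/N\le\bar q$. For a state, only triples with its energy enter the supremum.

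## 4 Counting TAP solutions

In this section $0<q<1$, the parameters obey (3.8), and, until Theorem 1, $\tau\le a$. We show that solutions of (3.9) must then satisfy the replica-symmetric equations of [8].

**Lemma 5.** For every $\iota>0$ there are $\eta,\delta>0$ such that the following holds with overwhelming probability. For all diagonal $0\le D\le I$ on $\mathbb R^N$ with $|\operatorname{tr}D/N-s|\le\delta$,
$$\frac12\log\det(M^TM+\eta)\le N(\tau s+\iota),\qquad\text{where }M=\begin{pmatrix}I+\tau D&-vB^T\\-BD&vI\end{pmatrix}.$$

The proof is in Appendix A.

**Definition 8.** Let $0<r\le b^2(1+a)^2q$ and $f\in\mathbb R^N$. For $(h,n)\in\mathbb R^N\times\mathbb R^P$ put
$$m=\tanh h,\qquad Y=h+\tau m-f,\qquad T=(Y-B^Tn,\ n-Bm).$$
We call $(h,n)$ a *$\delta$-solution* if $|T|$ and $\|n\|_\infty$ are at most $\delta\sqrt N$, and $|m|^2/N$ and $b|n|^2/N$ are within $\delta$ of $q$ and $r$ respectively. We define $u>0$ by $r=u^2\tau^2q/\alpha$.

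**Lemma 6.** For every $\varepsilon_0>0$ there is $\delta>0$ with the following property. Fix any $f$ and any $1$-Lipschitz functions $\varphi_i:\mathbb R\to[-1,1]$. Then with overwhelming probability, with constants independent of $f$ and the $\varphi_i$:

- if $u\ne1$, there is no $\delta$-solution;
- if $u=1$, every $\delta$-solution satisfies
$$\Big|\frac1N\sum_i\big(\varphi_i(h_i-f_i)-\mathbb E\varphi_i(\sqrt r\,\mathsf g)\big)\Big|\le\varepsilon_0.\tag{4.1}$$

*Proof.* *Step 1: a scalar inequality.* Let $\mathsf I(u)=u-1-\log u$, $\theta=\tau(u-1)$ and $w=\tau/a\le1$. We claim that $\theta<1$, and that for $u\neq1$,
$$\Gamma:=\alpha\,\mathsf I(u)-\frac{s\theta^2}{2(1-\theta_+)}>0.\tag{4.2}$$
For $u<1$ this follows from $\mathsf I(u)>(u-1)^2/2$. For $u>1$, use $1/b=s+a/w$ to rewrite the bound on $r$ as $u(a+sw)\le1+a$. Then $1-\theta\ge1-w+sw^2u\ge sw^2u$. So the subtracted term is at most $\alpha(u-1)^2/(2u)$, which is less than $\alpha\mathsf I(u)$.

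*Step 2: a smoothed count.* Fix a small $\iota$ and take $\eta$ from Lemma 5. Let $p$ be the probability density proportional to $\cosh(x/L)^{-L^2}$, with $L$ so large that $p\ge e^{-\iota}\phi_1$. Put $p_\varepsilon(x)=p(x/\varepsilon)/\varepsilon$. Below, $o_*$ denotes quantities that vanish as $N\to\infty$, then $\delta\to0$, then $\varepsilon\to0$.

Let $\Omega$ be the set of $(h,n)$ such that $\|n\|_\infty\le2\delta\sqrt N$, and $|m|^2/N$, $b|n|^2/N$ and $b\langle m,Y\rangle/N$ are within $\sqrt\varepsilon$ of $q$, $r$ and $r$. If $u=1$, require also that the left side of (4.1) exceed $\varepsilon_0/2$. This set does not depend on $A$. Define
$$\mathcal I=\int_\Omega\prod_{j=1}^{N+P}p_\varepsilon(T_j)\,dh\,dn.$$

Suppose a forbidden $\delta$-solution exists, and let $M$ be the matrix of Lemma 5 with $D=\operatorname{diag}(1-m^2)$. Displace the solution by
$$\varepsilon\operatorname{diag}(I,vI)(M^TM+\eta)^{-1/2}g,$$
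where $g$ is a standard Gaussian vector. The linear part of the change in $T$ has norm at most $\varepsilon|g|$. The remainder has mean square $O(\varepsilon^4N/\eta^2)$. So with probability at least $1/2$ over $g$, the new point lies in $\Omega$ and satisfies $|T|^2/\varepsilon^2\le|g|^2+o_*N$. Change variables to $g$ and use $\tau s=\alpha(v-1)$. On the event of Lemma 5, with $\|A\|$ bounded, we obtain
$$\mathcal I\ge v^P\det(M^TM+\eta)^{-1/2}e^{-N(C\iota+o_*)}\ge e^{-N(\alpha\mathsf I(v)+C'\iota+o_*)}.\tag{4.3}$$

*Step 3: the mean count.* Fix $(h,n)\in\Omega$. For $l\le3$, the $l$-th derivative of the logarithm of the integrand in $\xi_i^\mu$ is at most $C_\varepsilon e_\mu^l$, where $e_\mu=(1+|n_\mu|)/\sqrt N$. By Taylor's formula, replacing this entry by a Gaussian changes the mean by a factor $1+O_\varepsilon(e_\mu^3)$. Since $N\sum_\mu e_\mu^3=O(\delta N)$, we may assume that the patterns are Gaussian.

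Then $B^Tn$ has independent coordinates of variance $b|n|^2/N$. Given $B^Tn$, the vector $Bm$ is Gaussian on an affine hyperplane, with variance $b|m|^2/N$ in each direction. We bound its density by its maximum. The integral of $p_\varepsilon^{\otimes P}$ over a hyperplane is at most $\sqrt P\|p_\varepsilon\|_\infty$. With $r'=r+\sqrt\varepsilon$, the mean of the integrand is therefore at most
$$e^{o_*N}(2\pi bq)^{-P/2}\prod_i(\phi_{r'}*p_\varepsilon)(Y_i).$$

Put $\tilde h_i=Y_i-\tau um_i=h_i-\theta\tanh h_i-f_i$. Up to $o_*$, three terms contribute to the exponent per site.

1. The volume available to $n$, times $(2\pi bq)^{-P/2}$, contributes $\alpha/2+\alpha\log(vu)$.
2. Completing the square bounds the product by $\prod_i\tilde p(\tilde h_i)\exp\big(-\tau u\langle m,Y\rangle/r'+\tau^2u^2|m|^2/2r'\big)$. Here $\tilde p=\phi_{r'}*(p_\varepsilon e^{\tau u|\cdot|/r'})$ tends to $\phi_r$ in $L^1$ as $\varepsilon\to0$. The exponential contributes $\alpha/2-\alpha vu$.
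3. The map $h\mapsto\tilde h$ is a bijection because $\theta<1$. For $0\le D\le1$ we have $-\log(1-\theta D)\le\theta D+\theta^2D/(2(1-\theta_+))$. So the Jacobian contributes at most $\theta s+s\theta^2/(2(1-\theta_+))$.

Since $\theta s=\alpha(v-1)(u-1)$, these add up to
$$\mathbb E\,\mathcal I\le e^{-N(\alpha\mathsf I(v)+\Gamma-o_*)}.$$
If $u=1$, then $\Gamma=0$ and $\tilde h=h-f$. In that case Hoeffding's inequality, applied to the last constraint in $\Omega$, gives an extra factor $e^{-c\varepsilon_0^2N}$. In both cases, for small $\iota$, Markov's inequality and (4.3) finish the proof. ∎

**Proposition 2.** Almost surely, for all $(b,q)$ as above, a solution of (3.9) can exist only if some $\mathbf M\in\ell^2$ satisfies
$$M_j=\mathbb E\,\xi^j\tanh(b\,\xi\cdot\mathbf M+\sqrt r\,\mathsf g),\qquad q=\mathbb E\tanh^2(b\,\xi\cdot\mathbf M+\sqrt r\,\mathsf g),\qquad r=\frac{\alpha b^2q}{(1-bs)^2},\tag{4.4}$$
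where the $\xi^j$ are independent signs. In particular, $b>1$.

*Proof.* Order the Mattis magnetizations of $m$ by decreasing modulus. Let $\mu_1,\mu_2,\dots$ be their indices and $M_1,M_2,\dots$ their limits. Fix $k$, delete the rows $\mu_1,\dots,\mu_k$ from $B$ to obtain $B'$, and set $n=B'm$. Then $\|n\|_\infty\le C\sqrt{N/k}$, and
$$|h+\tau m-f-B'^Tn|=o(\sqrt N),\qquad f=b\sum_{j\le k}M_j\xi^{\mu_j}.$$
Round the coefficients of $f$ to multiples of $1/N$. There are then only polynomially many choices of the indices and of $f$, and for each fixed choice $f$ is independent of $B'$. So overwhelming events hold for all choices at once.

The limits $r_k=\lim b|n|^2/N$ decrease to some $r\le b^2(1+a)^2q$. We check that $r>0$. Solve $\hat h+\tau\tanh\hat h=f$, with $\tau$ rounded in the same way, and put $\hat m=\tanh\hat h$. Then $|m-\hat m|\le C|n|+o(\sqrt N)$. Bernstein's inequality gives $|B'\hat m|^2=\alpha b|\hat m|^2+o(N)$. Hence $r_k$ is bounded below uniformly in $k$.

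For any $\delta$, the pair $(h,n)$ is thus a $\delta$-solution for $B'$ with parameters $(b,q,r)$, once $k$ and then $N$ are large. A $\delta/2$-solution remains a $\delta$-solution for nearby parameters. So, for each rational $\varepsilon_0$, countably many instances of Lemma 6 cover each of the parameter sets $\{u\ne1\}$ and $\{u=1\}$. By Borel–Cantelli, $u=1$, which is the formula for $r$.

Now apply (4.1) with $\varphi_i=\tanh^2(f_i+\cdot)$ and with $\varphi_i=\xi_i^{\mu_j}\tanh(f_i+\cdot)$. By Hoeffding's inequality, the empirical law of any $k$ patterns is asymptotically uniform on $\{\pm1\}^k$. Letting $k\to\infty$ and $\varepsilon_0\to0$ gives (4.4).

Finally, suppose $b\le1$. For $t\ne0$ we have $|\mathbb E\tanh(t+\sqrt r\,\mathsf g)|<|t|$. Multiplying the first equation by $M_j$ and summing over $j$ then forces $\mathbf M=0$. This gives $q<r=q\tau^2/\alpha\le q$, which is impossible. ∎

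**Theorem 1.** Almost surely, every admissible triple $(b,X,q)$ satisfies the following.

1. $b(1+a)(1-q)\le1$ and $X\le X_c+(1+a)q$.
2. If $q=0$, then $X=\alpha/(1-b)$.
3. If $q>0$, then $b>1$ or $q<1+a-1/b$. In particular, $b>1/(1+a)$.
4. If $q>0$ and $X\le X_c$, then $b(X-\alpha)>1$ and $\alpha>1/100$.

*Proof.* The first inequality in (1) is $\tau s\le a$. It gives $v\le1+1/a$, so (3.10) yields $X\le(1+a)^2q+X_cs$, which is the second. Statement (2) is the first equality in (3.10). Since $\tau>a$ is equivalent to $q<1+a-1/b$, statement (3) follows from Proposition 2.

For (4), suppose first that $\tau\le a$. Then $a<1/b<1$, and (3.10) gives
$$X-\alpha\ge\frac qb\ge\frac{1+a-1/b}b=a+\Big(1-\frac1b\Big)\Big(\frac1b-a\Big)>a.$$
This contradicts $X\le X_c$. Hence $\tau>a$, and $a\ge X-\alpha>q/b+as$. It follows that $1/b<a$, and then that $X-\alpha>1/b$.

It remains to exclude small loads. Let
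$$\Theta=\min_{|\mathbf e|=1}\frac1N\sum_i\Big|\sum_\mu e_\mu\xi_i^\mu\Big|.$$
Khintchine's inequality with its sharp constant [22], symmetrization and contraction give $\mathbb E\Theta\ge2^{-1/2}-2\sqrt{P/N}$. The squared increases of $\Theta$ under flips of single entries sum to at most $4/N$. So its lower tail is exponentially small [21, Chapter 6], and $\liminf\Theta\ge2^{-1/2}-2a$.

Apply this to the vector of Mattis magnetizations of $m$. Its squared norm tends to $(\mathcal E+\tau q)/b\ge qX$, and $q>1-1/b>1-a$. We also have $|t|\le t\tanh t+1/e$ for real $t$. If $a\le1/10$, then (3.9) and (3.10) give
$$(2^{-1/2}-2a)\sqrt{(1-a)X}\le\lim\frac{\|h+\tau m\|_1}{bN}\le X+\frac1{eb}\le\Big(1+\frac1e\Big)X.$$
This forces $X>0.12>X_c$, a contradiction. ∎

## 5 Criticality and ergodicity breaking

A law can have the right energy and no magnetization and still occupy a negligible part of phase space. We first show that this does not happen to states.

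**Proposition 3.** Let $\beta\le\beta_c$ and let $\nu_N$ be a state of energy $X_*$. Then $\mathrm{KL}(\nu_N|\omega)=o(N)$, and along the same sequence
$$\frac1N\log Z_N\to\log2+\frac\beta2F(X_*)-\frac{b_*X_*}2-\frac\alpha2\log(1-b_*).\tag{5.1}$$

*Proof.* Write $b=b_*$, $v_*=1/(1-b)$ and $\tau_*=bX_*\le a$, and use the variables of Lemma 4. By Theorem 1(3), every admissible triple with this $b$ has $q=0$. By Proposition 1, the empirical law of $x$ therefore tends in probability to $\Pi_{\tau_*}(0,\cdot)$.

Let $\mathsf s(t)=\int\operatorname{sech}^2x\;\Pi_t(0,dx)$. Itô's formula gives $-1\le\mathsf s'\le0$. It also shows that the mean of $\log2\cosh x-x\tanh x$ under $\Pi_t(0,\cdot)$ is $\log2-\frac12\int_0^t\mathsf s$. So by (3.3), the conditional Shannon entropy satisfies
$$\mathsf H(\sigma|z)\ge\sum_i\mathsf H(\sigma_i|z,\sigma_{-i})=N\Big(\log2-\frac12\int_0^{\tau_*}\mathsf s\Big)+o(N).\tag{5.2}$$

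For the mutual information, apply the identity of Guo, Shamai and Verdú [23], with and without conditioning on $\sigma$. It gives
$$I(\sigma;z)\ge\frac12\int_0^\infty\Big(\mathbb E\big|z-\mathbb E[z|y]\big|^2-\frac P{1+\kappa}\Big)d\kappa,$$
where the integrand is nonnegative.

Fix $\kappa>0$, and let $y'$ be the projection of $\mathbb E[z|y]$ on a ball of radius $C\sqrt N$. Consider balanced outcomes with $\varrho_0=\Pi_{\tau_*}(0,\cdot)$. Injectivity gives $\tau_k\le\tau_*$ and $s_{k+1}=\mathsf s(\tau_*-\tau_k)$. So the limit $v\le v_*$ solves
$$\kappa=\frac1v-1+b\,\mathsf s(\tau_*-\alpha bv).\tag{5.3}$$
Because $\alpha b^2v_*^2\le1$, the right side decreases strictly from $\infty$ to $0$ on $(0,v_*]$. Hence the solution $v=v(\kappa)$ is unique.

By (3.5), both $\langle z-n^k,z-y'\rangle$ and $|z-n^k|^2$ equal $v_kP+o(N)$. So $|z-y'|^2\ge v(\kappa)P-o(N)$, and by Lemma 4 this holds in probability. Fatou's lemma and the change of variable (5.3) now give
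$$\liminf\frac{I(\sigma;z)}N\ge\frac\alpha2\int_0^\infty\Big(v(\kappa)-\frac1{1+\kappa}\Big)d\kappa=\frac\alpha2\log v_*-\frac{\tau_*}2+\frac12\int_0^{\tau_*}\mathsf s.$$

Add (5.2) to this. We find that the lower limit of $\mathsf H(\nu_N)/N+\frac\beta2\nu_N(F(X))$ is at least the right side of (5.1). On the other hand,
$$\beta F(X)\le\beta F(X_*)+b(X-X_*),\qquad\mathbb E_\xi\,e^{bNX/2}\le(1-b)^{-P/2}.\tag{5.4}$$
By Markov's inequality, the upper limit of $\frac1N\log Z_N$ is at most the right side of (5.1). The difference between these two quantities is $\mathrm{KL}(\nu_N|\omega)/N\ge0$, which proves both claims. ∎

**Theorem 2.** Assume that $\alpha\le1/100$, or that
$$\beta\,(X-\alpha)F'(X)\le1\qquad\text{for all }X\in[\alpha,X_c].\tag{5.5}$$
Then, almost surely, the following hold.

1. Let $\beta\le\beta_c$ and $\varepsilon>0$. There is $t_0$, independent of $N$, such that for all large $N$, all $t\ge t_0$, every initial configuration $\sigma$ and every $\zeta\in[-1,1]^N$,
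$$\mathrm{KL}(\nu_t^\sigma|\omega)\le\varepsilon N,\qquad\mathbb P_\sigma\Big(|X(\sigma(t))-X_*|+\frac{|\langle\sigma(t),\zeta\rangle|}N>\varepsilon\Big)\le\varepsilon.$$
In particular, $q_{\max}=0$.
2. If $\beta_c<\beta\le(1+a)\beta_c$, then $q_{\max}\le(1+a)(1-\beta_c/\beta)$.

*Proof.* Consider an admissible triple with $b=\beta F'(X)$ and $q>0$. By Theorem 1(4) and the hypothesis, $X>X_c$. By concavity,
$$b\le\beta F'(X_c)=\frac\beta{(1+a)\beta_c}.\tag{5.6}$$

(1) Here (5.6) contradicts Theorem 1(3). So the only admissible triple on the curve is $(b_*,X_*,0)$. By Lemmas 2 and 4, every almost stationary sequence is then a state of energy $X_*$. It has vanishing overlaps by (3.11), and relative entropy $o(N)$ by Proposition 3.

By Lemma 1, some $t\le t_0$ has $d(\nu_t^\sigma)\le C/\sqrt{t_0}$. If the entropy bound failed for arbitrarily large $t_0$ and $N$, these laws would form an almost stationary sequence contradicting Proposition 3. Relative entropy is nonincreasing in time, so the bound persists for all $t\ge t_0$.

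Next let $\varphi$ be $X-X_*$ or $\langle\cdot,\zeta\rangle/N$. By (2.2), the tilted measure $\omega_\theta\propto e^{\theta N\varphi}\omega$ has $d(\omega_\theta)\le C|\theta|$. Hence $\omega_\theta(\varphi)\to0$ as $N\to\infty$ and $\theta\to0$, uniformly in $\zeta$. Integrating in $\theta$ and applying Chernoff's bound gives
$$\omega(|\varphi|>\varepsilon/2)\le e^{-c(\varepsilon)N}.\tag{5.7}$$
We conclude with the inequality $\nu(E)\le(\mathrm{KL}(\nu|\omega)+\log2)/\log(1/\omega(E))$, after enlarging $t_0$.

(2) Now (5.6) gives $b\le1$, so Theorem 1(3) yields $\bar q\le(1+a)(1-\beta_c/\beta)$. By Lemma 1, $d(\nu_t^\sigma)\le T^{-1/4}$ outside a set of times of measure $C\sqrt T$. The claim follows from Remark 1. ∎

**Theorem 3.** For every $F$ as in Definition 1 and every $\alpha>0$, almost surely the following hold.

1. If $\beta\le\beta_c$, then (5.1) holds and $\lim_{t\to\infty}\limsup_NC_N(t)=0$.
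2. If $\beta>\beta_c$, then $\liminf_NC_N(t)\ge q_-$ for every $t$. Here $q_-$ is the unique root in $(0,1)$ of
$$(1+a)\,\beta\,(1-q)\,F'\big(X_c+(1+a)q\big)=1.$$

*Proof.* (1) Let $\omega'$ be the Gibbs measure of the classical network at inverse noise $b_*$. That network satisfies (5.5), so (5.7) holds for $\omega'$. By (5.4), $\omega\le e^{o(N)}\omega'$. Hence $\omega$ is a state of energy $X_*$, and Proposition 3 gives (5.1).

Suppose $C_N(T_N)\ge c>0$ for some $T_N\to\infty$. Draw $\sigma\sim\omega$ and $t$ uniformly in $[0,T_N]$. By Lemma 1 and stationarity, $d(\nu_t^\sigma)$ and $\nu_t^\sigma(|X-X_*|)$ tend to $0$ in mean. We can therefore select a state of energy $X_*$ whose mean has squared norm at least $cN/2$. Since $b_*\le1/(1+a)$, this contradicts Remark 1 and Theorem 1(3).

(2) By Theorem 1(1) and concavity, every admissible triple on the curve has $q\ge q_-$. We use the iteration to construct a slowly varying observable.

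Run (3.4) with $\kappa=0$, $b=\beta F'(X(\sigma))$ and $z=\sqrt bA\sigma+g$. Replace each $s_j$ by its empirical value, and truncate $v_j$ smoothly outside the range allowed by Proposition 1. Along balanced sequences, this changes the iterates by $o(\sqrt N)$. By Lemmas 2 and 4 and (3.5), the following hold in probability under $\omega$, up to $o(N)$:
$$\langle\sigma,m^k\rangle=|m^k|^2\ge q_-N,\qquad|m^k-m^{k+1}|^2=|m^k|^2-|m^{k+1}|^2.$$
So for any integer $K$, some $k<K$ has $\mathbb E|m^k-m^{k+1}|^2\le N/K+o(N)$.

The Jacobian of $m^k$ in $g$ is a chain of length $2k+1$, plus an $o(1)$ error and a matrix of bounded rank whose norm is polynomial in $|z|/\sqrt N$. By the Gaussian covariance identity and (3.2), $\sum_j\operatorname{Cov}(m_j^k,m_j^{k+1}\mid\sigma)=o(N)$. Therefore
$$\mathbb E\sum_j\operatorname{Var}(m_j^k\mid\sigma)\le N/K+o(N).$$

Put $G(\sigma)=\mathbb E[m^k\mid\sigma]$. At fixed $b$, flipping $\sigma_i$ shifts the mean of $z$ by $\Delta_i$, which is $-2\sigma_i$ times the $i$-th column of $B$. The centred likelihood ratios $e^{\langle\Delta_i,g\rangle-|\Delta_i|^2/2}-1$ have Gram matrix $(e^{\langle\Delta_i,\Delta_j\rangle}-1)_{ij}$. This matrix has bounded norm, by Schur's bound on Hadamard powers. Bessel's inequality gives
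$$\sum_i|G(\sigma^i)-G(\sigma)|^2\le C\sum_j\operatorname{Var}(m_j^k\mid\sigma)+C.$$
The last constant accounts for the change of $b$, by (2.2).

Thus $G$ has Dirichlet form at most $CN/K+o(N)$. Let $P_t$ be the semigroup of the dynamics. The spectral theorem gives $\|P_tG-G\|_\omega^2\le CtN/K+o(N)$ in $L^2(\omega)$. With $\tilde q=\mathbb E|m^k|^2/N\ge q_--o(1)$, reversibility yields
$$\sqrt{C_N(t)\,\tilde q}\ \ge\ \frac1N\langle P_t\sigma,G\rangle_\omega=\frac1N\langle\sigma,P_tG\rangle_\omega\ \ge\ \tilde q-\sqrt{Ct/K}-o(1).$$
Let $N\to\infty$ and then $K\to\infty$. ∎

**Corollary 2.** For all $\alpha,\lambda>0$, the relativistic network has $q_{\max}=0$ if and only if
$$\beta\le\beta_c=\frac{\sqrt{1+\lambda\sqrt\alpha+\lambda\alpha}}{1+\sqrt\alpha}.$$
In that case it relaxes from every initial condition as in Theorem 2(1). As $\beta\downarrow\beta_c$, the quantity $q_{\max}$ lies between two positive multiples of $\beta-\beta_c$. The same statements hold, with $\beta_c$ from Definition 3, whenever $XF'(X)$ is nondecreasing or $\alpha\le1/100$.

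*Proof.* For the relativistic cost, $XF'(X)$ is nondecreasing. Whenever this is so, $(X-\alpha)F'(X)$ is nondecreasing on $[\alpha,X_c]$, and (5.5) holds for all $\beta\le(1+1/a)\beta_c$. Apply Theorems 2 and 3, noting that $q_{\max}\ge q_-\ge c(\beta-\beta_c)$ for $\beta$ slightly above $\beta_c$. ∎

## 6 Ergodicity breaking without criticality

We now show that a hypothesis such as (5.5) cannot be dropped. For a symmetric matrix $J$, define the stabilities $\Lambda_i(\sigma)=\sigma_i(J\sigma)_i$, and let $\bar\Lambda$ be their average. For the normalized Hebb matrix
$$J=\frac1{\sqrt{NP}}\sum_\mu\big(\xi^\mu\xi^{\mu T}-I\big),\tag{6.1}$$
we have $X=\alpha+a\bar\Lambda+o(1)$. So $X_c$ corresponds to $\bar\Lambda=1$. We look for configurations with $\bar\Lambda<1$ whose stabilities stay away from zero. We start with Gaussian couplings.

**Lemma 7.** Let $J$ be a GOE matrix with off-diagonal variance $1/N$. There is $\gamma\in(0,1)$ such that, with probability at least $e^{-o(N)}$, some $\sigma$ has $\bar\Lambda\le0.85$ and $\min_i\Lambda_i\ge\gamma$.

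*Proof.* Let $E=\mathbb E[\mathsf g\mid\mathsf g\ge\gamma]$. As $\gamma\to0$, it tends to $\sqrt{2/\pi}<0.8$. Let $\mathcal N$ count the configurations with $\min_i\Lambda_i\ge\gamma$ and $|\bar\Lambda-E|\le N^{-1/4}$. The vector $\Lambda$ has density $2^{-1/2}e^{N\bar\Lambda^2/4}$ with respect to the standard Gaussian law. Hence $\mathbb E\mathcal N=e^{N\Sigma+o(N)}$, where
$$\Sigma=\log\big(2\,\mathbb P(\mathsf g\ge\gamma)\big)+E^2/4.$$
For small $\gamma$, this is close to $1/(2\pi)$.

Consider two configurations that agree on a set $S_1$ and disagree on its complement $S_2$, with $|S_j|=p_jN$. For a small fixed $p_0$, the pairs with $\min_jp_j<p_0$ contribute at most $(\mathbb E\mathcal N)^2$ to $\mathbb E\mathcal N^2$. Assume then that $p_1,p_2\ge p_0$, and change gauge so that the first configuration is constant. For $i\in S_j$ write
$$\sum_{k\in S_j}J_{ik}=\sqrt{p_j}\,U_i,\qquad\sum_{k\notin S_j}J_{ik}=\sqrt{1-p_j}\,V_i.$$
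The two constraints at site $i$ read $\sqrt{p_j}\,U_i-\sqrt{1-p_j}\,|V_i|\ge\gamma$. They define a convex set $K_j\subset\mathbb R^2$.

Let $x_j$ be $\sqrt{p_j}$ times the average of $U$ over $S_j$. The vector $U$ is independent of $V$ and has density $\frac12e^{N(x_1^2+x_2^2)/4}$ with respect to the standard Gaussian law. The constraints on $\bar\Lambda$ give $p_1x_1+p_2x_2=E+o(1)$. They also force the averages of $V$ over $S_1$ and $S_2$ to be $O(N^{-1/4})$. Orthogonally to these two averages, $V$ is standard Gaussian. So we may treat $V$ as standard, at the price of a constant factor and of lowering $\gamma$ by $o(1)$.

Let $\pi_j$ be twice the standard Gaussian measure of $K_j$, and let $x_j^0=\sqrt{p_j}\,\mathbb E[U\mid K_j]$. A Gaussian conditioned on a convex set is strongly log-concave. Under this conditioning, $\mathbb P(|x_j-x_j^0|\ge t)\le2e^{-Nt^2/2}$. Insert the factor $e^{NE(E-p_1x_1-p_2x_2)}=e^{o(N)}$, and maximize $x^2/4-Ep_jx-(x-x_j^0)^2/2$ over $x$. These pairs then contribute at most $e^{N\Psi+o(N)}$, where
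$$\Psi=E^2+\sum_j\Big[p_j\log\frac{\pi_j}{p_j}+(x_j^0-Ep_j)^2-\frac12(x_j^0)^2\Big].$$
At $p_1=1/2$ the two stabilities at a site are independent, and $\Psi=2\Sigma$ for every $\gamma$.

Now take $\gamma=0$, so that $K_j$ is a cone. Write $\pi_{1,2}=(1\pm t)/2$. Then
$$p_{1,2}=\frac{1\pm\sin(\pi t/2)}2,\qquad x_j^0=E\,\frac{p_j}{\pi_j}.$$
Put $w=1-t^2$, and define $c$ by $\sin(\pi t/2)=t(1+cw)$. The function $f(x)=\sin(\pi\sqrt x/2)/\sqrt x$ has $f(1)=1$ and $f'(1)=-1/2$. Its alternating power series gives $0\le f''\le1/5$ on $[0,1]$. Hence $1/2\le c\le1/2+w/10$.

The logarithmic terms in $\Psi$ have a nonpositive sum. Substituting $p_j/\pi_j=1-ct^2\pm ct$ gives
$$\Psi-2\Sigma\le E^2t^2\Big[2\Big(c-\frac12\Big)^2+cw\Big(1-3c+\frac{cw}2\Big)\Big]\le E^2t^2\Big(\frac w{50}-\frac w8\Big).$$

The function $\Psi$ is smooth in $(\gamma,p_1)$ and symmetric about $p_1=1/2$. So $(\Psi-2\Sigma)/(p_1-1/2)^2$ is jointly continuous for $p_1\in[p_0,1-p_0]$. It is negative at $\gamma=0$, hence also for small $\gamma>0$. Thus $\mathbb E\mathcal N^2\le e^{o(N)}(\mathbb E\mathcal N)^2$, and Cauchy–Schwarz concludes. ∎

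**Lemma 8.** For every $\delta>0$ there is $\alpha_0$ such that the following holds for $\alpha\ge\alpha_0$ and $J$ as in (6.1). Almost surely, for all large $N$, some $\sigma$ has $\bar\Lambda\le0.88$ and $\Lambda_i\ge\gamma/2$ outside a set of at most $\delta N$ sites.

*Proof.* Let $\psi\in C_b^\infty$ be nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Set
$$\Phi(\sigma,J)=\sum_i\psi(\gamma-\Lambda_i)+N\psi(\bar\Lambda-0.85),\qquad\mathcal F(J)=\log\sum_\sigma e^{-L\Phi(\sigma,J)}.$$
For the GOE, $\min_\sigma\Phi$ is $C\sqrt N$-Lipschitz in the standardized entries. By Lemma 7, it vanishes with probability at least $e^{-o(N)}$. Gaussian concentration then gives $\mathbb E\min_\sigma\Phi=o(N)$, so $\mathbb E\mathcal F\ge-o(N)$. Deleting the diagonal does not affect this bound.

Replace the $P$ summands of (6.1), one at a time, by Gaussian matrices with the same covariance. Let $\Delta$ be a summand of either kind, and let $\langle\cdot\rangle$ be the Gibbs average for $\mathcal F$ without it. Adding $\Delta$ changes $\mathcal F$ by $\log\langle e^W\rangle$, where $W(\sigma)$ is the change in $-L\Phi$.

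The linear part of $W$ is $W_1=\zeta^T\Delta\sigma$, with $\zeta$ independent of $\Delta$ and $\|\zeta\|_\infty\le C_L$. It has subexponential norm $O_L(1/a)$. The difference $W-W_1$ is bounded by $C_L|\Delta\sigma|^2$, so it has subexponential norm $O_L(1/a^2)$. This difference is quadratic in $\Delta$ up to an error $C_L\|\Delta\sigma\|_3^3$, whose mean is $O_L(N^{-1/2})$.

On $[0,1]$, the third derivative of $t\mapsto\log\langle e^{tW}\rangle$ is at most $8\langle|W|^3e^{|W|}\rangle\langle e^{|W|}\rangle$ in modulus. For large $a$, its mean is $O_L(a^{-3})$. Hence, up to $O_L(a^{-3})+o(1)$, the mean of $\log\langle e^W\rangle$ depends only on the covariance of $\Delta$. Summing over the $P$ replacements gives $\mathbb E\mathcal F\ge-C_LN/a-o(N)$ for (6.1).

The same estimates bound the fourth moments of the martingale increments of $\mathcal F$ over the patterns. So $\mathcal F-\mathbb E\mathcal F=o(N)$ almost surely, and
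$$\min_\sigma\frac\Phi N\le\frac{\log2+C_L/a}L+o(1).$$
Choose $L$ large and then $a$ large. ∎

**Theorem 4.** There are absolute constants $\alpha_0$ and $C_0$ with the following property. Let $\alpha\ge\alpha_0$, let $F$ be as in Definition 1, and suppose that
$$\beta\sqrt\alpha\;F'\big(\alpha+0.9\sqrt\alpha\big)\ge C_0.\tag{6.2}$$
Then almost surely, for all large $N$, there is a configuration $\sigma^*$ such that
$$\mathbb P_{\sigma^*}\Big(\langle\sigma(t),\sigma^*\rangle\ge0.98\,N\ \text{ for all }t\le e^N\Big)\ge1-e^{-N/4}.$$
In particular, for $F(X)=1-e^{-X}$ this happens for every $\beta\ge2C_0e^{-\sqrt\alpha/10}\beta_c$.

*Proof.* Assume $\alpha_0>1$, so that eventually $\|J\|\le4$. Let $k=\lfloor\varepsilon N\rfloor$, and let $x\in\{0,\pm1\}^N$ have $k$ nonzero entries. Bernstein's inequality gives $\langle x,Jx\rangle\le\gamma k/8$, except with probability $e^{-c\gamma^2N}$. Fix an absolute constant $\varepsilon\le1/100$ so small that a union bound covers all such $x$.

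Take $\sigma^*$ from Lemma 8, with $\delta$ small compared with $(\gamma\varepsilon)^2$. Flip any set $S$ of $k$ sites, and let $x$ be the restriction of $\sigma^*$ to $S$. Then $N\bar\Lambda$ changes by
$$-4\sum_{i\in S}\Lambda_i+4\langle x,Jx\rangle\le-2\gamma k+C\sqrt\delta N+\frac{\gamma k}2\le-\gamma\varepsilon N.$$
So every $\sigma$ at Hamming distance $k$ from $\sigma^*$ has $X(\sigma)\le X(\sigma^*)-a\gamma\varepsilon/2$. Also $X(\sigma^*)\le\alpha+0.9a$. With $C_0=8/(\gamma\varepsilon)$, concavity and (6.2) give $\omega(\sigma)\le e^{-2N}\omega(\sigma^*)$.

By reversibility, the probability of being at $\sigma$ after any given number of updates is at most $\omega(\sigma)/\omega(\sigma^*)$. The expected number of updates by time $e^N$ is $Ne^N$. Hence distance $k$ is reached by that time with probability at most $Ne^N2^Ne^{-2N}\le e^{-N/4}$.

For $F(X)=1-e^{-X}$, the left side of (6.2) equals $\frac\beta{\beta_c}\frac a{1+a}e^{a/10}$. This gives the last statement. ∎

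**Remark 2.** The cost $1-e^{-X}$ resembles the relativistic one. Its leading term is pairwise, and its many-body terms alternate in sign. By Theorem 3, it has the paramagnetic pressure (5.1) and decaying equilibrium correlations for all $\beta\le\beta_c$. The traps are therefore invisible to both of these equilibrium quantities.

## 7 Conclusions

For every increasing concave cost, the surface proposed in [8] is exactly where equilibrium correlations stop decaying. For the relativistic network it is also the exact boundary for forgetting arbitrary initial conditions, and memory sets in linearly. Its transition is thus critical in the dynamical sense as well.

The same cannot be said of the whole class. At large load, the outcome depends on the size of $\beta(X-\alpha)F'(X)$ below the critical energy. If it stays at most $1$, the paramagnetic phase is ergodic from every initial condition. If it exceeds an absolute constant at $X=\alpha+0.9\sqrt\alpha$, there are traps of exponential lifetime.

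Two questions remain open. Our relaxation statements concern entropy per neuron and macroscopic overlaps, and they do not bound the mixing time in total variation. Also, the constants $\alpha_0$ and $C_0$ are not explicit, so we have not located the boundary between the two behaviours.

## Appendix A. Two random-matrix estimates

**Proof of Lemma 3.** Let $W$ have diagonal factors $D_k,\dots,D_0$. Expand the entries of $D_k\mathbb B\cdots\mathbb BD_0$ as sums over walks. Let $\widehat W$ be the matrix obtained by keeping only walks with no immediate reversal.

The nonzero entries of $\mathbb B$ have square $b/N$. So the matrices $\widehat W$ obey the recursion (3.1), up to $b/N$ times a shorter matrix of the same kind. By induction, $N\|W-\widehat W\|$ is bounded by a polynomial in $\|A\|$.

A closed walk contributes to $\mathbb E\operatorname{tr}\widehat W$ only if it uses each of its edges at least twice. Since it has no reversal, its graph is not a tree, so it has at most $k/2$ vertices. Therefore $\mathbb E\operatorname{tr}W=O(1)$.

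Now regard $\operatorname{tr}W$ as a polynomial in $A$, on the convex set $\{\|A\|\le2+a\}$. In Frobenius norm, its gradient is $O(\sqrt N)$ and its Hessian is bounded. Hence $\operatorname{tr}W+C\|A\|_F^2$ is convex on this set. It extends to a convex function of $\xi=\sqrt NA$ with bounded Lipschitz constant.

For sign patterns, $\|A\|_F^2=P$ is constant. Talagrand's convex concentration inequality [21] therefore gives
$$\mathbb P\big(|\operatorname{tr}W|>\varepsilon N/2,\ \|A\|\le2+a\big)\le e^{-cN^2}.$$
A union bound over a net of $e^{O(N)}$ choices of the diagonal factors finishes the proof. ∎

**Proof of Lemma 5.** Put $\mathbb D=\operatorname{diag}(D,vI)$, $G=\mathsf c(\mathbb D)\mathbb D$, and $M_t=I-t\mathbb B\mathbb D+t^2G$ for $t\in[0,1]$. Up to $O(\delta)+o(1)$, we have $M_1=M$ in operator norm and $\operatorname{tr}G/N=2\tau s$.

Define chains by $Q_0=I$ and $Q_{k+1}=\ell(\mathbb DQ_k)$, and set $Q_{-1}=0$. By (3.1), $\mathbb B\mathbb DQ_k=Q_{k+1}+GQ_{k-1}$. So $Q=\sum_{k\le K}t^kQ_k$ satisfies
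$$M_tQ=I+R,\qquad R=t^{K+2}GQ_K-t^{K+1}Q_{K+1}.$$

Write $\|\cdot\|_2=\|\cdot\|_F/\sqrt N$. Expand $Q_k^TQ_k$ into chains by (3.1). By Lemma 3, only the term in which the length is lowered $k$ times contributes to the normalized trace. In that term, two successive lowerings give a factor
$$\alpha b^2v^2\,\frac{\operatorname{tr}D^2}N+o(1)\le s+\delta+o(1),$$
because $\tau\le a$. Since $s<1$, the norm $\|Q\|_2$ is asymptotically bounded uniformly in $K$, and $\|R\|_2$ is small for large $K$.

Let $\mathcal R=(M_t^TM_t+\eta)^{-1}$, with $\eta\le1$. Substituting $I=M_tQ-R$ gives
$$\mathcal RM_t^T=Q-\eta\mathcal RQ-\mathcal RM_t^TR,$$
$$\|\eta\mathcal R\|_2=\|\eta(M_tM_t^T+\eta)^{-1}(M_tQ-R)\|_2\le\sqrt\eta\,\|Q\|_2+\|R\|_2.$$
Consequently,
$$\frac d{dt}\frac1{2N}\log\det(M_t^TM_t+\eta)=\frac1N\operatorname{tr}(\mathcal RM_t^T\dot M_t)=\frac1N\operatorname{tr}(\dot M_tQ)+O\Big(\sqrt\eta+\frac{\|R\|_2}{\sqrt\eta}\Big).$$
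By Lemma 3, $\operatorname{tr}(\dot M_tQ)=t\operatorname{tr}G+o(N)$. Integrate over $t\in[0,1]$, and choose $\eta$, then $K$, then $\delta$. Only finitely many instances of Lemma 3 are used, so the resulting event is overwhelming. ∎
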